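# Optimal nonlinear income tax and nonlinear pricing with randomly drawn skills: a cube-root law for bunching

Claude

*Autonomous unpublished manuscript*

**Abstract** In the finite-population Mirrlees model without income effects, Simula (2010) characterizes fully separating optima and derives their comparative statics. This article determines how far such results reach when the $I$ skill levels are independent draws from a smooth positive density on a compact interval, under mild conditions on the disutility of labour. For social weights fixed in advance, with Gini coefficient $G$, full separation has probability $\exp(-I^2G/2)+o(1)$. Even if the weights are chosen after the draw, subject to $G\ge\varepsilon$, the expected number of distinct bundles is at most a constant times $\varepsilon^{-2/3}I^{1/3}$. When the weights converge to a continuous non-utilitarian profile, the number of bundles divided by $I^{1/3}$ converges in probability to an explicit positive constant. If, in addition, the weights are fixed in advance and the continuum optimum is regular, a typical skill change moves on the order of $I^{2/3}$ incomes, and its effect on the nearest less productive neighbour has the opposite sign to that of the separating case. The cube-root law extends to nonlinear pricing with equally likely sampled types.

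**Keywords** Optimal tax · Bunching · Random economy · Nonlinear pricing · Comparative statics

**JEL Classification** D82 · D86 · H21

## 1. Introduction

This article studies bunching in the income tax model of Mirrlees (1971) with finitely many individuals, one at each skill level, and no income effects on labour supply. In that setting, Simula (2010) shows that a separating optimum equates each "Spence-Mirrlees wedge", the relative gap between the marginal tax rates of two adjacent individuals at the same income, to the inverse of a net cumulative social weight. He obtains a necessary and sufficient condition for separation. He also shows that a rise in one person's skill then raises that person's income, lowers the income of the person just below, and changes no other income.

The wedge depends on the distance between two adjacent skills. If individuals are drawn from a smooth distribution, these distances shrink as the population grows, but their ratios never settle down. The question is then how much separation remains.

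Bunching has so far been examined for a given distribution of skills. Weymark (1986) gives conditions for particular bunching patterns in a finite economy with preferences linear in leisure. He notes that a convexity property of the continuum model of Lollivier and Rochet (1983) may fail there. Simula and Trannoy (2023) give conditions that exclude bunching in a continuum under rank-dependent objectives, and compare the discrete and continuous tax formulas. Heathcote and Tsujiyama (2021) show that coarse skill grids distort policy prescriptions. Toikka (2011) and Augias (2026) provide general ironing procedures. In auction theory, Cole and Roughgarden (2014) and Roughgarden and Schrijvers (2016) iron sampled distributions in order to approximate revenue. None of these contributions appears to determine the amount of bunching in a sampled economy.

The present article does so for skills drawn from a positive, continuously differentiable density on a compact interval. Three conclusions emerge.

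- Full separation has non-vanishing probability only if the Gini coefficient of the social weights is $O(I^{-2})$. For weights fixed in advance, the limiting probability depends neither on preferences nor on the density.
- If that coefficient stays away from zero, no choice of weights yields more than $O(I^{1/3})$ bundles in expectation. For convergent weights the exact constant is found, whether or not the continuum economy exhibits bunching.
- For such weights, fixed in advance, and a regular continuum limit, the comparative statics of separating optima describe a vanishing fraction of individuals. The typical response is identified.

The closest mathematical result is due to Groeneboom (2011). He counts the vertices of the concave majorant of Brownian motion with parabolic drift, and derives a cube-root law for the jumps of the Grenander density estimator. His Brownian theorem and his constant are used below. For isotonic regression, Meyer and Woodroofe (2000) study the number of steps, and Dai et al. (2020) bound the probability of a step up to logarithmic factors. These results do not apply directly here. For a general disutility of labour, optimal incomes cannot be read off a single concave majorant, and the weights may depend on the sample. Moreover, the number of vertices is not a continuous functional of a path. A log-concavity argument overcomes this last difficulty.

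Section 2 describes the economy. Section 3 studies separation and counts the bundles. Section 4 turns to comparative statics and Section 5 to nonlinear pricing. Section 6 offers concluding remarks. Proofs are collected in the Appendix.

## 2. The model

There are $I\ge3$ individuals, with skills $\theta_1<\dots<\theta_I$. Person $i$ derives utility $\gamma x_i-v(z_i/\theta_i)$ from consumption $x_i\in\mathbb R$ and gross income $z_i\ge0$, where $\gamma>0$. The function $v$ is $\mathcal C^1$ on $\mathbb R_+$ and $\mathcal C^3$ on $\mathbb R_{++}$. It satisfies $v(0)=0$ and $v',v'',v'''>0$ on $\mathbb R_{++}$. Two assumptions are added to this framework and maintained throughout.

**Assumption 1** The skills are the ordered values of $I$ independent draws from a positive $\mathcal C^1$ density on $[\underline\theta,\overline\theta]\subset\mathbb R_{++}$. The quantile function is denoted $Q$.

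**Assumption 2** $v'(0)<\gamma\underline\theta$, and $\ell v'''(\ell)/v''(\ell)$ is bounded near $\ell=0$.

The first part of Assumption 2 says that everyone works under laissez-faire. Both parts hold for $v(\ell)=\ell^\sigma/\sigma$ with $\sigma>2$.

The policymaker knows the realized skill distribution, but not who has which skill. He maximizes a weighted sum of utilities subject to incentive compatibility and $\sum x_i\le\sum z_i$. Weights are *admissible* if $\lambda_1>\dots>\lambda_I>0$ and $\sum\lambda_i=I$. The net cumulative social weights and the Gini coefficient of $\lambda$ are

$$\beta_i:=\sum_{j\le i}(\lambda_j-1),\qquad G:=\frac1{I^2}\sum_{i<j}(\lambda_i-\lambda_j)=\frac2{I^2}\sum_i\beta_i. \tag{1}$$

Thus $G\in(0,1)$ measures the distance from pure utilitarianism. The sequence $\beta_i$ is concave, with $\beta_0=\beta_I=0$. Its maximum therefore lies between $IG/2$ and $IG$, and

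$$\tfrac12G\min\{i,I-i\}\le\beta_i\le IG. \tag{2}$$

Let $K$ be the number of distinct bundles in the optimal allocation. By incentive compatibility, $K$ is also the number of distinct gross incomes. The optimum is *fully separating* if $K=I$. The letters $c$ and $C$ denote positive constants that do not depend on $I$ and may change from line to line.

## 3. The optimal allocation

### 3.1. The reduced form and its thresholds

The implicit marginal tax rate of skill $\theta$ at income $y$ is

$$\tau(y,\theta):=1-\frac{v'(y/\theta)}{\gamma\theta}.$$

Write $\tau_i(y):=\tau(y,\theta_i)$ and define $\bar z$ by $\tau(\bar z,\overline\theta)=0$. By Proposition 2 of Simula (2010), the optimal income vector is the unique maximizer, over $0\le z_1\le\dots\le z_I$, of

$$\sum_i\int_0^{z_i}m_i(y)\,dy,\qquad m_i:=\tau_i-\beta_i(\tau_{i+1}-\tau_i), \tag{3}$$

where $m_I:=\tau_I$. Each $m_i$ is strictly decreasing, and $m_i(\bar z)\le0$. The equation $m_i=0$ is the wedge condition $(\tau_{i+1}-\tau_i)/\tau_i=1/\beta_i$.

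Person $k\ge2$ is called a *threshold* if $z_{k-1}<z_k$. There are $K-1$ thresholds. To locate them, set $M_{I+1}:=0$ and

$$M_k:=\sum_{i\ge k}m_i=\sum_{i\ge k}\lambda_i\tau_i+\beta_{k-1}\tau_k. \tag{4}$$

Then $M_k(y)$ is the social value of having persons $k,\dots,I$ earn the $y$th euro. Note also that, for $2\le k\le I-1$, the inequality $m_k>m_{k-1}$ reads

$$(1+\beta_{k-1})(\tau_k-\tau_{k-1})>\beta_k(\tau_{k+1}-\tau_k). \tag{5}$$

The following lemma is a finite version of the approach of Goldman et al. (1984) and Nöldeke and Samuelson (2007).

**Lemma 1**

(i) *Person $k$ is a threshold if and only if, for some $y\in(0,\bar z]$, $M_k(y)>M_n(y)$ for all $n\ne k$ in $\{1,\dots,I+1\}$.*

(ii) *If $k<I$ is a threshold, then (5) holds at some $y\in(0,\bar z]$. Conversely, $K=I$ if $m_1(0)>0$ and (5) holds for all $2\le k\le I-1$ and all $y\in(0,\bar z]$.*

### 3.2. The probability of separation

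When $\beta_k$ is small, (5) fails roughly when the skill gap below $k$ is less than $\beta_k$ times the gap above. This has probability close to $\beta_k$, and these probabilities add up to about $I^2G/2$.

**Proposition 1**

(i) *Uniformly over admissible weights fixed before the draw,*

$$\Pr(K=I)=\exp(-I^2G/2)+o(1)\qquad\text{as }I\to\infty.$$

(ii) *There is $c>0$ such that, for all $I$ and all $\varepsilon\in(0,1)$,*

$$\Pr(K=I\text{ for some admissible }\lambda\text{ with }G\ge\varepsilon)\le\exp\big(-c\min\{\varepsilon I^2,I\}\big).$$

Part (ii) limits every possible sufficient condition for separation. With high probability, no such condition can hold unless $G=O(I^{-2})$, even if the weights are tailored to the realized skills.

### 3.3. The number of bundles

A failure of full separation could involve only a few individuals. The next result shows that bunching is in fact pervasive.

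**Proposition 2** *There is a constant $C$ such that, for all $I$ and all $\varepsilon\in(0,1)$,*

$$\mathbb E\big[\max\{K:\lambda\text{ admissible},\ G\ge\varepsilon\}\big]\le C\,\varepsilon^{-2/3}I^{1/3},$$

*where the maximum of the empty set is zero.*

To obtain an exact count, the weights must have a limit. They may still depend on the realized skills.

**Assumption 3** The weights are admissible, and $\max_i|\lambda_i-w(i/I)|\to0$ in probability. The profile $w:[0,1]\to\mathbb R_+$ is continuous, non-increasing and non-constant, with integral one.

The continuum counterparts of $\beta_i/I$, $\tau_i$, $m_i$ and $M_k/I$ at rank $p$ are

$$B(p):=\int_p^1\big(1-w(s)\big)\,ds,\qquad g(y,p):=\tau(y,Q(p)),$$

$$H(y,p):=g(y,p)-B(p)g_p(y,p),\qquad \mathcal M(y,p):=\int_p^1H(y,s)\,ds,$$

where the subscript $p$ denotes a partial derivative. The function $B$ is positive on $(0,1)$, and $H$ is strictly decreasing in $y$. The equation $H=0$ is the tax formula of Diamond (1998).

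Let $\Gamma$ be the set of ranks $p\in(0,1)$ that maximize $\mathcal M(y,\cdot)$ on $[0,1]$ for some $y\ge0$. These ranks are the continuum analogues of thresholds. For $p\in\Gamma$, the corresponding $y$ is the unique root $Z(p)$ of $H(\cdot,p)$. Define

$$\chi(p):=\frac{2-w(p)}{2B(p)}-\frac{g_{pp}(Z(p),p)}{2g_p(Z(p),p)}\qquad\text{for }p\in\Gamma, \tag{6}$$

and $\chi:=0$ elsewhere. On $\Gamma$ one has $\chi=H_p/(2Bg_p)$, which is non-negative by the second-order condition.

The continuum optimum is *regular* if, for every $p\in(0,1)$, $H(\cdot,p)$ has a positive root at which $H_p>0$. In that case $Z'>0$ and $\Gamma=(0,1)$, so the continuum has no bunching.

Finally, let $W$ be a standard two-sided Brownian motion and let

$$\kappa:=\tfrac83\,\mathbb E\max_t\{W(t)-t^2\}\approx2.10848$$

be the constant of Groeneboom (2011).

**Proposition 3** *Under Assumption 3,*

$$\frac K{I^{1/3}}\longrightarrow\kappa\int_0^1\chi(p)^{2/3}\,dp\qquad\text{in probability}. \tag{7}$$

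*The limit is positive and finite.*

The exponent has a simple interpretation. Across $j$ consecutive individuals, the trend in skills raises the desired income by an amount of order $j/I$. Randomness in the average skill gap perturbs it by an amount of order $j^{-1/2}$. The trend prevails only once $j$ reaches the order $I^{2/3}$.

Proposition 3 also shows that neither exponent in Proposition 2 can be improved. Replace $w$ by $1+\eta(w-1)$. For small $\eta$, the limiting Gini coefficient is proportional to $\eta$, the continuum optimum is regular, and the new $\chi$ is at least $1/(4\eta B)$. The limit in (7) is then at least a constant times $\eta^{-2/3}$.

### 3.4. An example

Let $\gamma=1$, $v(\ell)=\ell^3/3$ and $Q(p)=(2-p)^{-1/3}$, so that skills follow a truncated Pareto law. Take the Gini weights $\lambda_i=(2I-2i+1)/I$. Then $\beta_i=i(I-i)/I$, $w(p)=2(1-p)$ and $g(y,p)=1-y^2(2-p)$.

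With a continuum of individuals, the optimum is regular and $Z(p)=(2-p^2)^{-1/2}$. On the grid $\theta_i=Q(i/(I+1))$, condition (5) reduces to $\lambda_k<2$. The optimum on this grid is therefore fully separating for every $I$.

With independent draws from the same distribution, the Appendix shows that

$$\Pr(K=I)=\prod_{k=2}^{I-1}\left[(1+\beta_k)\left(1-\prod_{i=1}^k\frac{\beta_i}{1+\beta_i}\right)\right]^{-1}. \tag{8}$$

This is already less than one in a thousand for $I=10$. Moreover, $\chi(p)=1/(1-p)$, so $K/I^{1/3}\to3\kappa\approx6.33$. For a million taxpayers, the leading term is about 630 bundles, against a million on the grid.

## 4. Comparative static properties

At a separating optimum, a rise in $\theta_n$ changes only two incomes, and $\partial z_{n-1}/\partial\theta_n<0$ (Simula 2010, Proposition 8). Both properties are exceptional in a sampled economy.

**Proposition 4** *Let the weights be admissible and fixed before the draw.*

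(i) *Almost surely, the bunches are locally constant in $\theta$ and incomes are differentiable. If $z_{n-1}=z_n>0$, then $\partial z_i/\partial\theta_n$ is positive for every member of that bunch and zero for everyone else. The inequality $\partial z_{n-1}/\partial\theta_n<0$ holds for at most $K-1$ values of $n$.*

(ii) *Suppose also that Assumption 3 holds and that the continuum optimum is regular. Draw $n$ uniformly from $\{2,\dots,I\}$, independently of the skills, and let $R$ be the number of persons $i$ with $\partial z_i/\partial\theta_n\ne0$. Then*

$$\Pr(\partial z_{n-1}/\partial\theta_n>0)\to1,$$

*and both $R/I^{2/3}$ and $I^{2/3}/R$ are bounded in probability.*

When $n$ and $n-1$ are separated, a more productive $n$ is more tempted to mimic, so the income of $n-1$ is distorted further downwards. When they share a bundle, the skill increase lowers the group's weighted marginal cost of earning. The whole group then earns more, and the marginal tax rate of $n-1$ falls.

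Simula (2010, Sect. 4) remarks that his comparative statics carry over when the bunches do not change. Part (i) shows that, for skill changes, this remark has to be restricted to the least productive member of a bunch.

## 5. Extension to nonlinear pricing

Consider now a principal who obtains $h(z_i)-x_i$ from an agent of type $\theta_i$. The function $h$ is $\mathcal C^2$ on $\mathbb R_+$, with $h'>0>h''$. The $I$ sampled types are equally likely, and participation constraints $\gamma x_i\ge v(z_i/\theta_i)$ replace the revenue constraint. This is the problem of a principal who optimizes against an empirical distribution. The first part of Assumption 2 becomes $v'(0)<\gamma\underline\theta h'(0)$.

By Simula (2010, Sect. 5), the reduced form is again (3), with

$$\tau(y,\theta)=h'(y)-\frac{v'(y/\theta)}{\gamma\theta},\qquad\beta_i=I-i.$$

Define $g$, $H$, $\Gamma$ and $Z$ as before, with $w\equiv0$ and $B(p)=1-p$.

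**Proposition 5** *The number $K$ of distinct contracts in the optimal menu satisfies $\Pr(K=I)\le e^{-cI}$, $\mathbb EK\le CI^{1/3}$ and*

$$\frac K{I^{1/3}}\longrightarrow\kappa\int_\Gamma\left[\frac1{1-p}-\frac{g_{pp}(Z(p),p)}{2g_p(Z(p),p)}\right]^{2/3}dp>0\qquad\text{in probability}.$$

## 6. Conclusion

The Spence-Mirrlees wedge ties each income to a single skill gap. This makes separating optima tractable, and it also makes them rare when skills are sampled from a smooth density on a compact interval. For a fixed redistributive profile, the optimum then has on the order of $I^{1/3}$ bundles. A random sample and a regular grid from the same distribution can therefore have very different bunching and comparative static properties. Income effects and unbounded skill distributions are not covered by the present analysis.

## Appendix

**Preliminaries.** With $\ell=y/\theta$,

$$\tau_\theta=\frac{v'+\ell v''}{\gamma\theta^2},\qquad\tau_{\theta\theta}=-\frac{2v'+4\ell v''+\ell^2v'''}{\gamma\theta^3}.$$

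By Assumptions 1 and 2, the functions $g$, $g_p$ and $g_{pp}$ are continuous on $[0,\bar z]\times[0,1]$. For $0<y\le\bar z$,

$$g_p>0,\qquad|g_{pp}|\le Cg_p,\qquad g_p(y,p')\le e^{C|p'-p|}g_p(y,p). \tag{A.1}$$

If $p\in\Gamma$ and $Z(p)=0$, then $Bg_p=g>0$ at $(0,p)$. Hence (6) is always well defined.

Let $(E_i)_{i\in\mathbb Z}$ be independent standard exponential variables. Put $S_0=0$, $S_i-S_{i-1}=E_i$ and $N=S_{I+1}$. By the usual representation of order statistics, one may take $\theta_i=Q(U_i)$ with $U_i=S_i/N$. Given $k$, write $\Delta_j:=S_{k+j}-S_k$.

For $1\le k+j\le I$, equation (4) and $\beta_i=\beta_{i-1}+\lambda_i-1$ give

$$M_k-M_{k+j}=j\tau_k-(\beta_{k-1}-j)(\tau_{k+j}-\tau_k)-\sum_i\lambda_i|\tau_{k+j}-\tau_i|,$$

where the sum runs over $\min\{k,k+j\}\le i<\max\{k,k+j\}$. For $k\ge2$ and $0<y\le\bar z$, set

$$A:=\frac{g_p(y,U_k)}N,\qquad t:=\frac{\tau_k}{A\beta_{k-1}},\qquad d_j:=\frac{\tau_{k+j}-\tau_k}A.$$

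The identity becomes

$$\frac{M_k-M_{k+j}}{A\beta_{k-1}}=tj-d_j+\frac{jd_j}{\beta_{k-1}}-\frac1{\beta_{k-1}}\sum_i\lambda_i|d_j-d_{i-k}|. \tag{A.2}$$

*Proof of Lemma 1* (i) Let $k(y):=\min\{i:z_i>y\}$, with value $I+1$ if there is no such $i$. The objective (3) equals $\int_0^\infty M_{k(y)}(y)\,dy$. For $k<n$, the difference $M_k-M_n$ is strictly decreasing. Hence the maximizer of $n\mapsto M_n(y)$ is unique outside a finite set of $y$, is non-decreasing in $y$, and equals $I+1$ for $y>\bar z$.

Pointwise maximization is thus feasible, and the optimal $k(y)$ is this maximizer almost everywhere. Person $k$ is a threshold exactly when $k(y)=k$ on an interval of positive length. Continuity of the $M_n$ gives the claim.

(ii) At the $y$ given by (i), $m_k(y)>0>m_{k-1}(y)$, which implies (5). For the converse, note that $m_I>m_{I-1}$ always holds for $y>0$. The roots of the $m_i$ are then positive and strictly increasing, so they maximize (3). □

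*Proof of Proposition 1* For constants $c_k\ge0$, integrating successively over $E_2,E_3,\dots$ gives

$$\Pr(E_k>c_kE_{k+1},\ 2\le k\le I-1)=\prod_{k=2}^{I-1}\frac1{r_k},\qquad r_1=1,\quad r_k=1+c_kr_{k-1}. \tag{A.3}$$

By (A.1), for all $y\in(0,\bar z]$,

$$\frac{\tau_k-\tau_{k-1}}{\tau_{k+1}-\tau_k}=e^{\xi_k}\frac{E_k}{E_{k+1}},\qquad|\xi_k|\le C(U_{k+1}-U_{k-1}). \tag{A.4}$$

(ii) Since $\beta_{k-1}\le1+\beta_k$, Lemma 1 and (A.4) show that $K=I$ implies

$$E_k>c\,\frac{\beta_k}{2+\beta_k}\,E_{k+1},\qquad2\le k\le I-1.$$

If $G\ge\varepsilon$ and $I/4\le k\le3I/4$, then (2) bounds the coefficient below by $c\min\{\varepsilon I,1\}$. This bound does not involve $\lambda$. Apply (A.3) with this value of $c_k$ for these $k$ and with $c_k=0$ otherwise, and use $r_k\ge1+c_k$.

(i) It suffices to treat sequences of weights along which $I^2G/2\to s\in[0,\infty]$. If $s=\infty$, part (ii) applies.

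If $s<\infty$, then $\max_k\beta_k\to0$ by (2), and $m_1(0)>0$ for large $I$ by Assumption 2. The largest uniform spacing tends to zero in probability. Fix $\eta>0$. By Lemma 1 and (A.4), outside an event of vanishing probability, $\{K=I\}$ lies between the two events (A.3) with $c_k=e^{\pm\eta}\beta_k$. For these events $r_k=1+c_k(1+o(1))$ uniformly in $k$. By (1), their probabilities tend to $\exp(-e^{\pm\eta}s)$. Let $\eta\to0$. □

In the example of Sect. 3.4, $\xi_k=0$ and $m_1(0)=1$. Hence $\{K=I\}$ is exactly the event (A.3) with $c_k=\beta_k/(1+\beta_{k-1})$. Induction on $k$ gives (8).

**A random walk with parabolic drift.** For $a>0$, define

$$D_k(a):=\min_{j\ge1}\left\{\frac{S_k-S_{k-j}}j+aj\right\}-\max_{j\ge1}\left\{\frac{S_{k+j}-S_k}j-aj\right\}.$$

The sequence $(D_k(a))_k$ is stationary. Its positive part is the fall in slope at $k$ of the least concave majorant of $j\mapsto S_j-aj^2$ on $\mathbb Z$. Thus $k$ is a vertex of this majorant when $D_k(a)>0$. For every real $u$,

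$$D_k(a)\ge2u\iff\text{there is }t\text{ with }\Delta_j\le tj+aj^2-u|j|\text{ for all }j\in\mathbb Z. \tag{A.5}$$

Two published results are used. The first is that marginals of log-concave functions are log-concave (Prékopa 1973).

The second is from Groeneboom (2011, Sect. 1, Theorem 1.3 and Lemmas 2.3–2.4). Let $V(s)$ be the largest maximizer of $W(t)-(t-s)^2$. Then $V$ is a non-decreasing pure jump process that runs through the vertices of the least concave majorant of $W(t)-t^2$, and $V(s)-s$ is stationary. The number of its jumps in an interval of length $T$ has mean $\kappa T$. After centring and division by $\sqrt T$, this number is asymptotically normal.

**Lemma A.1** *Let $a\to0$, $u=o(a^{1/3})$ and $La^{2/3}\to\infty$. Then*

$$\frac{\#\{1\le k\le L:D_k(a)\ge u\}}{La^{2/3}}\to\kappa\qquad\text{in mean}.$$

*In particular, $\Pr(D_0(a)\ge u)\sim\kappa a^{2/3}$.*

*Proof* Write $D=D_0(a)$, $q=\Pr(D>0)$ and $\psi(x)=\mathbb E(D+x)^+$.

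*Step 1: log-concavity.* The slope of the majorant on $[k,k+1]$ has the form $\sigma_k-2ak$, with $(\sigma_k)$ stationary. Hence $D_k^+=2a+\sigma_{k-1}-\sigma_k$, and the averages of $D_k^+$ tend to $2a$ in probability. The ergodic theorem gives $\psi(0)=2a$. In particular, $q>0$.

Restrict the minimum and maximum defining $D$ to $j\le n$. The result $D^{(n)}$ is a concave function of finitely many $E_i$, whose joint density is log-concave. By Prékopa's theorem, $x\mapsto\mathbb E(D^{(n)}+x)^+$ is log-concave. Since $D^{(n)}\downarrow D$ and $D^{(1)}$ is integrable, $\psi$ is log-concave too.

The function $\psi$ is also convex. It is therefore differentiable at $0$, with $\psi'(0)=q$, and

$$2a+qx\le\psi(x)\le2a\,e^{qx/(2a)},\qquad x\in\mathbb R. \tag{A.6}$$

*Step 2: short edges and small changes of slope are rare.* Let $e_n$ be the probability that $0$ and $n$ are consecutive vertices. This event has two consequences.

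First, $S_j<jS_n/n$ for $0<j<n$. At most one cyclic shift of $(E_1,\dots,E_n)$ has this property, as in the classical argument of Spitzer (1956). Its conditional probability given $S_n$ is thus at most $1/n$.

Second, the slope $S_n/n-an$ lies in $[Y-2an,X]$, where $X$ is the minimum in the definition of $D_0(a)$ and $Y$ is the maximum in that of $D_n(a)$. The pair $(X,Y)$ is independent of $(E_1,\dots,E_n)$, and $X-Y$ has the law of $D$.

The density of $S_n/n$ is at most $\sqrt n$. Combining these facts with (A.6),

$$e_n\le n^{-1/2}\psi(2an)\le2a\,n^{-1/2}e^{qn}. \tag{A.7}$$

By stationarity, $\sum e_n=q$ and $\sum ne_n=1$. The terms with $n>2/q$ therefore contribute at most $q/2$ to the first sum. Applying (A.7) to the other terms gives $q/2\le Caq^{-1/2}$, that is,

$$q\le Ca^{2/3}. \tag{A.8}$$

For $0<x\le a/q$, convexity and (A.6) give

$$\Pr(|D|\le x)\le\frac{\psi(2x)-\psi(x)-\psi(-x)+\psi(-2x)}x\le\frac{4a[\cosh(qx/a)-1]}x\le\frac{4q^2x}a.$$

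Together with (A.7) and (A.8), this shows that for all small $\delta>0$, uniformly in $a$,

$$\Pr(|D|\le\delta a^{1/3})\le C\delta a^{2/3},\qquad\sum_{n\le\delta a^{-2/3}}e_n\le C\sqrt\delta\,a^{2/3}. \tag{A.9}$$

By the first bound, it suffices to prove the lemma for the number of vertices in $\{1,\dots,L\}$.

*Step 3: convergence of the vertex count.* Interpolate linearly the values $a^{1/3}(S_j-j)$, placed at the times $ja^{2/3}$. This process converges in law to $W$ in the norm $\sup_t|f(t)|/(1+|t|)$. Indeed, Donsker's theorem applies on compact sets, and Kolmogorov's inequality on dyadic blocks controls the tails. Along any sequence $a\to0$, choose a representation in which convergence is almost sure.

After subtraction of the parabola, the concave majorants converge locally uniformly, because their Legendre transforms converge pointwise. Their negative second derivatives $\mu_a$ thus converge vaguely to the corresponding measure $\mu$ for $W(t)-t^2$. The measure $\mu_a$ has mass $a^{-1/3}D_k(a)^+$ at $ka^{2/3}$.

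Let $\nu_a(T)$ and $\nu(T)$ count the atoms of $\mu_a$ and $\mu$ in $(0,T]$. The atoms of $\mu$ form a locally finite stationary set, so almost surely none is at $0$ or $T$. Vague convergence gives $\liminf\nu_a(T)\ge\nu(T)$. By (A.8) and Fatou's lemma, $\nu(T)$ is integrable. Dominated convergence then gives $\mathbb E(\nu(T)-\nu_a(T))^+\to0$.

Call an atom of $\mu_a$ *good* if its mass exceeds $\delta$ and the next atom is more than $\delta$ away. There are at most $1+T/\delta$ good atoms in $(0,T]$. Along any subsequence on which their locations converge, the limits are distinct atoms of $\mu$. The upper limit of their number is thus at most $\nu(T)$. By (A.9), the expected number of other atoms is at most $CT\sqrt\delta$. Letting $a\to0$ and then $\delta\to0$ gives

$$\mathbb E|\nu_a(T)-\nu(T)|\to0.$$

*Step 4: long intervals.* Since $V$ is monotone and $V(s)-s$ is stationary, the following holds with probability tending to one as $T\to\infty$. The count $\nu(T)$ is at least the number of jumps of $V$ in $[\sqrt T,T-\sqrt T]$, and at most one plus their number in $[-\sqrt T,T+\sqrt T]$. By Groeneboom's theorem, $\nu(T)/T\to\kappa$ in probability. By the ergodic theorem, the convergence also holds in mean.

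Split $\{1,\dots,L\}$ into blocks of length $\lfloor Ta^{-2/3}\rfloor$. The number of vertices in each full block has the law of $\nu_a(T)$. The remainder contains at most $CT$ vertices in expectation. By the triangle inequality, the upper limit of the mean error in the lemma is at most $\mathbb E|\nu(T)/T-\kappa|$. Let $T\to\infty$. □

*Proof of Proposition 2* Constants in this proof do not depend on $\varepsilon$, $k$ or $\lambda$. Fix $k\ge2$, and put $n_k:=\min\{k-1,I-k\}$ and $b:=\varepsilon n_k/2$. By (2), $G\ge\varepsilon$ implies $\beta_{k-1}\ge b$. The claim is that

$$\Pr(k\text{ is a threshold for some admissible }\lambda\text{ with }G\ge\varepsilon)\le C(1+\varepsilon n_k)^{-2/3}. \tag{A.10}$$

It is enough to prove this for $b$ above a fixed constant. Consider the event

$$N\ge I/2\qquad\text{and}\qquad|\Delta_j|\le2|j|+b^{1/4}\ \text{ for all }j\in\mathbb Z.$$

Its complement has probability at most $e^{-cI}+2\exp(-b^{1/4}/2)\le Cb^{-2/3}$. This follows from Chernoff's bound and from the maximal inequality for supermartingales, since $\mathbb Ee^{(E_1-2)/2}=2/e<1$.

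Suppose that this event occurs and that $k$ is a threshold. Take $y$ from Lemma 1. By (A.1),

$$|d_j|\le C|\Delta_j|,\qquad|d_j-\Delta_j|\le C\Delta_j^2/N.$$

The left side of (A.2) is non-negative, and so is the sum subtracted on its right side. Since $N\ge b$, it follows that for $|j|\le n_k$,

$$\Delta_j-tj\le C\,\frac{\Delta_j^2+|j\Delta_j|}b\le C\,\frac{j^2}b+Cb^{-1/2}|j|. \tag{A.11}$$

Taking $j=\pm\lceil b\rceil$ shows that $|t|\le C$. For $|j|>n_k\ge b$, one then has $\Delta_j-tj\le C|j|\le Cj^2/b$. So the outer inequality in (A.11) holds for all $j$, with some constant $C_1$.

By (A.5), $D_k(C_1/b)\ge-2C_1b^{-1/2}$. This event does not involve $\lambda$, and by Lemma A.1 its probability is at most $Cb^{-2/3}$. This proves (A.10). Summing over $k$ proves the proposition. □

**Thresholds and vertices.** Let $\Gamma^\circ$ be the set of $p\in\Gamma$ such that $Z(p)>0$, $\chi(p)>0$, and $p$ is the only maximizer of $\mathcal M(Z(p),\cdot)$.

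**Lemma A.2** *Restrict $I$ to a subsequence along which the convergence in Assumption 3 is almost sure. With probability one, the following hold along every further subsequence and for every choice of $k=k(I)$ with $k/I\to p\in(0,1)$.*

(i) *If each $k$ is a threshold and $\chi^+>\chi(p)$, then eventually $D_k(\chi^+/I)\ge-2I^{-1/2}$.*

(ii) *If $p\in\Gamma^\circ$, $0<\chi^-<\chi(p)$ and $D_k(\chi^-/I)\ge2I^{-1/2}$ for each $I$, then eventually $k$ is a threshold.*

*Proof* Since $\mathbb Ee^{s(E_1-1)}\le e^{s^2}$ for $|s|\le1/2$, one has $\Pr(|S_n-n|>x\sqrt n)\le3e^{-x/2}$. By the Borel–Cantelli lemma, almost surely for large $I$,

$$|S_n-S_i-(n-i)|\le10|n-i|^{1/2}\log I,\qquad0\le i,n\le I+1. \tag{A.12}$$

Fix a realization for which (A.12), the strong law of large numbers and the convergence of the weights all hold. Then $N/I\to1$, while $U_i-i/I$ and $\beta_i/I-B(i/I)$ tend to zero uniformly in $i$. Integration by parts gives

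$$\mathcal M(y,p)=\int_p^1w(s)g(y,s)\,ds+B(p)g(y,p).$$

Comparing with (4),

$$\max_{1\le n\le I+1}\ \sup_{0\le y\le\bar z}\left|\frac{M_n(y)}I-\mathcal M\Big(y,\frac{n-1}I\Big)\right|\to0. \tag{A.13}$$

*A local expansion.* Suppose that $p\in\Gamma$ and that $y=y(I)\in(0,\bar z]$ tends to $Z(p)$. Let $r$ be the value of $g_{pp}/g_p$ at $(Z(p),p)$. For $|j|\le\rho I$, Taylor's formula turns the right side of (A.2) into

$$tj-\Delta_j-\Big(\frac r2+o_1\Big)\frac{\Delta_j^2}I+\Big(\frac1{B(p)}+o_2\Big)\frac{j\Delta_j}I-\Big(\frac{w(p)}{B(p)}+o_3\Big)\frac1I\sum_i|S_{k+j}-S_i|.$$

The terms $o_1,o_2,o_3$ are uniformly as small as desired when $\rho$ is small and $I$ is large.

By (A.12), each of $\Delta_j^2$, $j\Delta_j$ and $2\sum_i|S_{k+j}-S_i|$ equals $j^2+O(|j|^{3/2}\log^2I)$. By the inequality between arithmetic and geometric means,

$$\frac{|j|^{3/2}\log^2I}I\le I^{-1/4}\log^2I\,\Big(\frac{j^2}I+\frac{|j|}{\sqrt I}\Big).$$

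Hence, for each $\eta>0$, there is $\rho>0$ such that for large $I$ and all $|j|\le\rho I$,

$$\left|\frac{M_k-M_{k+j}}{A\beta_{k-1}}-\Big(tj-\Delta_j+\chi(p)\frac{j^2}I\Big)\right|\le\eta\frac{j^2}I+\frac{|j|}{\sqrt I}. \tag{A.14}$$

In addition, $t$ is a continuous function of $y$ and, uniformly for $y$ near $Z(p)$,

$$t(y)\to1+\frac{H(y,p)}{B(p)g_p(y,p)}. \tag{A.15}$$

(i) Take $y(I)$ from Lemma 1. By (A.13), $p$ maximizes $\mathcal M(y,\cdot)$ at every limit point $y$ of this sequence. Thus $p\in\Gamma$, $y(I)\to Z(p)$ and $t\to1$. With $\eta=\chi^+-\chi(p)$, (A.14) gives

$$\Delta_j\le tj+\chi^+j^2/I+|j|/\sqrt I\qquad\text{for }|j|\le\rho I.$$

For $|j|>\rho I$, the strong law gives $\Delta_j-tj=o(|j|)$ uniformly, whereas $\chi^+j^2/I\ge\chi^+\rho|j|$. The inequality therefore holds for all $j$, and (A.5) applies.

(ii) By (A.5), there is $t^*$ with

$$\Delta_j\le t^*j+\chi^-j^2/I-|j|/\sqrt I\qquad\text{for all }j.$$

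Taking $j=\pm\lfloor\sqrt I\rfloor$ and using (A.12) shows that $t^*\to1$. The function $H(\cdot,p)$ changes sign at $Z(p)\in(0,\bar z)$. By (A.15) and the intermediate value theorem, there are incomes $y(I)\to Z(p)$ with $t(y(I))=t^*$.

With $\eta<\chi(p)-\chi^-$, (A.14) gives $M_k>M_{k+j}$ at $y(I)$ for $0<|j|\le\rho I$. For all remaining indices, the same inequality follows from (A.13), because $p$ is the only maximizer of $\mathcal M(Z(p),\cdot)$. Lemma 1 concludes. □

*Proof of Proposition 3* *Step 1: properties of $\chi$.* The set $\Gamma$ is closed in $(0,1)$, and $Z$ is continuous on it. So $\chi$ is upper semicontinuous. By (A.1) and the concavity of $B$, $\chi(p)\le C/\min\{p,1-p\}$. The integral in (7) is thus finite.

The set $\Gamma^\circ$ is open. Indeed, if $p\in\Gamma^\circ$ and $p'$ is close to $p$, then $H(\cdot,p')$ has a root $y'$ close to $Z(p)$. All maximizers of $\mathcal M(y',\cdot)$ lie near $p$. There, this function is strictly concave and has the critical point $p'$. So $p'\in\Gamma^\circ$.

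The same argument applies at $(\bar z,1)$. At that point $H=0$ and $H_p=(2-w(1))g_p>0$, and $1$ is the only maximizer of $\mathcal M(\bar z,\cdot)$. Hence $\Gamma^\circ$ contains all $p<1$ close to $1$, and the integral is positive.

For $p<p'$, the difference $\mathcal M(y,p)-\mathcal M(y,p')$ is strictly decreasing in $y$. So every maximizer at one value of $y$ is at most every maximizer at a larger value. Consequently, only countably many $y$ have several maximizers. For each $y$, the maximizers with $H_p>0$ are isolated. It follows that $\{\chi>0\}\setminus\Gamma^\circ$ is countable, and

$$\int_{\Gamma^\circ}\chi^{2/3}=\int_0^1\chi^{2/3}. \tag{A.16}$$

*Step 2: interior ranks.* It suffices to prove (7) along subsequences of the kind used in Lemma A.2, since every subsequence contains one. Let $J\subset(0,1)$ be a compact interval, and let $K_J$ count the thresholds with $k/I\in J$.

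Take $\chi^+>\sup_J\chi$. By Lemma A.2(i) and compactness, almost surely for large $I$ all these thresholds satisfy $D_k(\chi^+/I)\ge-2I^{-1/2}$. Since $I^{-1/2}=o(I^{-1/3})$, Lemma A.1 applies. Letting $\chi^+$ decrease to $\sup_J\chi$ gives

$$K_J/I^{1/3}\le\kappa|J|\sup_J\chi^{2/3}+o_P(1),$$

where $o_P(1)$ tends to zero in probability. If $J\subset\Gamma^\circ$, Lemma A.2(ii) gives in the same way

$$K_J/I^{1/3}\ge\kappa|J|\min_J\chi^{2/3}+o_P(1).$$

*Step 3: summation.* The function $\chi$ is continuous on the open set $\Gamma^\circ$. Summing the lower bounds over finitely many small disjoint intervals, and using (A.16), gives the lower bound in (7).

The upper Darboux sums of a bounded upper semicontinuous function converge to its Lebesgue integral. Summing the upper bounds therefore gives

$$K_{[\delta,1-\delta]}/I^{1/3}\le\kappa\int_0^1\chi^{2/3}+o_P(1).$$

Finally, $G\to2\int_0^1B>0$ in probability. Apply (A.10) with $\varepsilon=\int_0^1B$. On the event $G\ge\varepsilon$, the expected number of thresholds with $k/I\notin[\delta,1-\delta]$ is at most $C+C(\delta I)^{1/3}$. Markov's inequality and $\delta\to0$ complete the proof. □

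*Proof of Proposition 4* (i) With $z_0:=0$, the necessary and sufficient Kuhn–Tucker conditions for (3) are

$$\sum_{i\ge n}m_i(z_i)\le0,\quad\text{with equality if }z_n>z_{n-1},\qquad n=1,\dots,I.$$

In particular, a bunch $\{i_0,\dots,i_1\}$ with positive income satisfies, at that income,

$$\sum_{i=i_0}^{i_1}m_i=(1+\beta_{i_0})\tau_{i_0}+\sum_{i=i_0+1}^{i_1}\lambda_i\tau_i-\beta_{i_1}\tau_{i_1+1}=0. \tag{A.17}$$

Suppose that a Kuhn–Tucker inequality is tight although $z_n=z_{n-1}$. Then either the sums of $m_i$ over two adjacent blocks have a common positive root, or the sum over some block vanishes at zero.

Both events have probability zero. In the first case, the root of the upper sum does not depend on the lowest skill of the lower block, while the lower sum is strictly increasing in that skill. In the second case, the sum is positive if $v'(0)=0$, and is otherwise strictly increasing in its lowest skill.

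Outside these null events, apply the implicit function theorem to (A.17), using $m_i'<0$. It gives $\mathcal C^1$ incomes for which all strict inequalities persist near $\theta$. So the bunches are locally constant, and zero incomes remain zero.

If $i_0<n\le i_1$, then $\theta_n$ enters (A.17) only through the increasing term $\lambda_n\tau_n$, and enters the equation of no other bunch. This gives the stated signs. In particular, $\partial z_{n-1}/\partial\theta_n<0$ is possible only if $n$ is a threshold.

(ii) By Proposition 2, $\mathbb EK\le CI^{1/3}$. Hence $n$ is a threshold with vanishing probability. Moreover, the probability that its bunch has at most $\eta I^{2/3}$ members is at most

$$\eta I^{2/3}\,\mathbb EK/(I-1)\le C\eta.$$

Regularity gives $\Gamma^\circ=(0,1)$. Fix $J=[\delta,1-\delta]$ and $0<\chi^-<\min_J\chi$. Take any integers $L=o(I)$ with $L/I^{2/3}\to\infty$. By Lemma A.1 and stationarity, with probability tending to one each of $[n-L,n-1]$ and $[n+1,n+L]$ contains some $k$ with $D_k(\chi^-/I)\ge2I^{-1/2}$. By Lemma A.2(ii) and compactness, for large $I$ every such $k$ with $k/I\in J$ is a threshold.

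As $\delta$ is arbitrary, with probability tending to one the bunch of $n$ has positive income and at most $2L$ members. Since $L/I^{2/3}$ may diverge arbitrarily slowly, the size of this bunch divided by $I^{2/3}$ is bounded in probability. By (i), with probability tending to one this size equals $R$ and $\partial z_{n-1}/\partial\theta_n>0$. □

*Proof of Proposition 5* Set $\beta_i=I-i$ for $0\le i\le I$, and $\lambda_i=0$ in (4) and (A.2). The proofs of Lemma 1 and of Propositions 1(ii), 2 and 3 use only the following properties of the weights:

- $\lambda_i\ge0$, $\beta_I=0$ and $\beta_i=\beta_{i-1}+\lambda_i-1$;
- $\beta_i\ge\frac\varepsilon2\min\{i,I-i\}$;
- uniform convergence to a continuous $w$ with $w(1)<2$, whose associated $B$ is concave and positive on $(0,1)$.

All of these hold with $\varepsilon=1/2$ and $w\equiv0$. Replacing $1$ by $h'(y)$ in $\tau$ leaves $g_p$ and $g_{pp}$ unchanged. It also preserves $g(0,p)>0$, the existence of $\bar z$, and the strict monotonicity of $m_i$ and $H$ in $y$. The same proofs therefore apply. □
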